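\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Rates for Multi-Relational Network Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study latent variable models for multi-relational networks with $m$ parameters and $n$ observed edges. For a Lipschitz score function, Wang, Tang and Liu bounded the risk of the maximum likelihood estimator by a multiple of $(m/n)\log(n/m)$. We show that, under the same assumptions, maximum likelihood attains every regular rate that any estimator attains uniformly over network sizes and sampling probabilities. The logarithm can be removed for all real analytic scores and for the Euclidean distance model, and the resulting rate $m/n$ is minimax. It cannot be removed for certain piecewise linear or finitely differentiable scores. The proofs reduce the local entropy of the network to that of a single entity.
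\end{abstract}

\section{Introduction}

A multi-relational network (MRN) records which of several relations hold between each pair of entities. Knowledge bases are the standard example. Usually only a small part of such a network is observed, and the rest has to be predicted. Embedding models do this by attaching a vector to each entity and each relation. The log odds of an edge is a known function $\phi$, the score, of the three vectors involved. Common scores are distances \citep{hoff,bordes}, bilinear forms \citep{yang} and neural networks \citep{socher}.

\citet{wtl} analyzed the maximum likelihood estimator (MLE) for an arbitrary Lipschitz score. With $m$ parameters and $n$ expected observations, their main theorem bounds the Kullback--Leibler (KL) risk by a multiple of $(m/n)\log(n/m)$. Their lower bound has order $m/n$. Later results for general scores keep the logarithm. The oracle inequalities of \citet{liu} have a stochastic term of order $(p/n)\log(en/p)$, where $p$ is the pseudo-dimension, and a term of the same form appears in \citet{zhang}. Bounds without the logarithm are known for inner product, factor and low-rank tensor models \citep{ma,chen,wangli}. These rest on the low rank of the array of scores, which a general nonlinear score does not provide.

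It is classical that such logarithms disappear when the local entropy of the model is $O(m)$ \citep{lecam,birge}. The difficulty is to bound this entropy. Embeddings are not identifiable, their distribution may be arbitrarily close to degenerate, and the effect of moving one entity depends on all the others, which move at the same time.

In this paper, we close the logarithmic gap. For a fixed number of relations and any Lipschitz score, we prove that the MLE attains the best regular rate available to any estimator (Theorem~\ref{thm:opt}). We also replace $\log(n/m)$ by the local entropy of a single entity (Theorem~\ref{thm:H}). For every real analytic score and any number of relations, the risk is $O(m/n)$ (Theorem~\ref{thm:an}), and this is minimax (Theorem~\ref{thm:low}). No rank, eigenvalue or minimum degree condition is needed. Finally, there are fixed scores, either piecewise linear or of any prescribed finite smoothness, whose minimax risk has exact order $(m/n)\log(n/m)$. Even infinite differentiability does not imply the rate $m/n$ (Theorem~\ref{thm:log}).

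Section~\ref{sec:setup} describes the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} applies them to particular scores. Section~\ref{sec:end} discusses their limits. The proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$ and $\sigma(t)=e^t/(1+e^t)$. The Euclidean norm is $\|\cdot\|$, and $\kl(p,q)$ is the KL divergence between Bernoulli distributions. The letters $A,A_0,A_1,\dots$ and $c$ denote positive constants, and $A$ and $c$ may change between occurrences. They depend only on the score and its domain. In statements that fix the number of relations $K$, they may also depend on $K$.

\subsection{Model}
We use the model of \citet{wtl}. There are $N$ entities with embeddings $\theta_i\in\cE\subset\Real^{d_E}$ and $K$ relations with parameters $w_k\in\cR\subset\Real^{d_R}$. A configuration is a point $x=(\theta_1,\dots,\theta_N,w_1,\dots,w_K)$ of $\Theta=\cE^N\times\cR^K$. For $\lambda=(i,j,k)\in\Lambda=[N]^2\times[K]$, put
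\[
\Phi_\lambda(x)=\phi(\theta_i,\theta_j,w_k),\qquad M_\lambda(x)=\sigma(\Phi_\lambda(x)).
\]
The edge indicators $Y_\lambda$ are independent Bernoulli variables with means $M^*_\lambda=M_\lambda(x^*)$. Each $\lambda$ belongs to the observed set $\cS$ with probability $\gamma\in(0,1]$, independently of everything else. Set
\[
m=Nd_E+Kd_R,\qquad n=\gamma N^2K.
\]

\subsection{Estimation}
The log-likelihood is
\[
l(x)=\sum_{\lambda\in\cS}\big\{Y_\lambda\Phi_\lambda(x)-\log(1+e^{\Phi_\lambda(x)})\big\}.
\]
An MLE is any measurable maximizer $\hat x$ of $l$ over $\Theta$. It gives the estimate $\hat M=M(\hat x)$.

\subsection{Evaluation criteria}
The loss and the minimax risk are
\[
L(\hat M,M^*)=\frac1{|\Lambda|}\sum_{\lambda}\kl(M^*_\lambda,\hat M_\lambda),\qquad
R(N,\gamma)=\inf_{\tilde M}\sup_{x^*\in\Theta}E\,L(\tilde M,M^*),
\]
where the infimum is over all estimators. We compare configurations through the pseudometric
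\[
\rho(x,x')^2=\frac1{|\Lambda|}\sum_\lambda\big(\Phi_\lambda(x)-\Phi_\lambda(x')\big)^2 .
\]

\section{Main Results}\label{sec:main}

We give upper bounds first, then lower bounds, and then extensions. The two assumptions of \citet[Theorem 1]{wtl} are in force throughout.

\begin{assumption}
The sets $\cE$ and $\cR$ are closed Euclidean balls of radius $U$, and $x^*\in\Theta$.
\end{assumption}

\begin{assumption}
The score $\phi$ is $\alpha$-Lipschitz on $\cE^2\times\cR$.
\end{assumption}

Let $C=\max\{2,\sup|\phi|\}$ and $c_0=\sigma(C)\sigma(-C)/2$.

\subsection{Upper bounds}

\begin{definition}
For $s>0$, an \emph{$s$-cluster} in a pseudometric space is a set in which the distance between any two distinct points lies in $[s,4s]$.
\end{definition}

The first lemma turns a bound on the size of clusters into a bound on the error. It involves only scales above
\[
s_n=(m/n)^{(2d_E+1)/(4d_E)}.
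\]

\begin{lemma}\label{lem:tail}
Let $D\ge m$. Suppose that every $s$-cluster in $(\Theta,\rho)$ with $s_n\le s\le1$ has at most $e^D$ points. Then, for all $x^*\in\Theta$ and $t>0$, the MLE satisfies
\begin{equation}\label{eq:main}
P\big(L(\hat M,M^*)\ge t\big)\le\exp\Big\{AD-\frac{nt}{5C}\Big\},\qquad
E\,L(\hat M,M^*)\le A\frac Dn .
\end{equation}
The same holds for any estimator $\hat x\in\Theta$ with $l(\hat x)\ge l(x^*)-D$.
\end{lemma}

To count clusters, we measure the effect of moving one entity while the others stay in place. For $w\in\cR^K$ and a finitely supported probability measure $\mu$ on $\cE$, define
\begin{align*}
\psi_w(\theta,\eta)&=(2K)^{-1/2}\big(\phi(\theta,\eta,w_k),\ \phi(\eta,\theta,w_k)\big)_{k\in[K]}\in\Real^{2K},\\
\dd_{\mu,w}(\theta,\theta')^2&=\int\|\psi_w(\theta,\eta)-\psi_w(\theta',\eta)\|^2\,\mu(d\eta).
\end{align*}
For a configuration $x$ with relation parameters $w$, let $\mu_x$ be the empirical distribution of its embeddings and let $\dd_x=\dd_{\mu_x,w}$. The next lemma is the key step for Lipschitz scores. On a large part of any cluster, $\rho^2$ is comparable to a sum of separate contributions from the entities.

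\begin{lemma}\label{lem:dec}
Fix $K$. Let $\cP$ be a nonempty $s$-cluster in $(\Theta,\rho)$ with $s_n\le s\le1$. There are a set $\cP'\subset\cP$ with $|\cP'|\ge e^{-AN}|\cP|$ and a point $x^0\in\cP'$, with relation parameters $w^0$, such that
\begin{align}
&\dd_{\mu_x,w^0}\le4\,\dd_{x^0}+s&&\text{for all }x\in\cP',\label{eq:dec1}\\
&\frac s{16}\le\Big\{\frac1N\sum_{i=1}^N\dd_{x^0}(\theta_i,\theta_i')^2\Big\}^{1/2}\le33s&&\text{for all distinct }x,x'\in\cP'.\label{eq:dec2}
\end{align}
\end{lemma}

Our first theorem compares the MLE with the best estimator for the given score. For fixed $K$, let
\[
G(v)=\max\Big\{1,\ \sup_{N,\gamma:\ n/m\le v}\frac nm\,R(N,\gamma)\Big\}.
\]
This is the factor over $m/n$ that no estimator can avoid with at most $v$ observations per parameter.

\begin{theorem}\label{thm:opt}
Fix $K$. For all $N$ and $\gamma$, the MLE satisfies \eqref{eq:main} with $D=m\,G(n^2/m^2)$. Moreover, $G(v)\le A\log(2+v)$.

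In particular, let $g\ge1$ be nondecreasing with $g(v^2)=O(g(v))$. If some estimator has worst-case risk $O\big(\frac mn g(\frac nm)\big)$ uniformly in $N$ and $\gamma$, then so does the MLE.
\end{theorem}

We call rates of this form regular. They include $m/n$ and its products with powers of $\log(n/m)$ and $\log\log(n/m)$.

The second theorem gives a bound that can be computed from $\phi$. Let $H(\delta)=1+\log T$, where $T$ is the largest size of an $s$-cluster in $(\cE,\dd_{\mu,w})$ over all $s\ge\delta$, $\mu$ and $w$. This quantity does not involve $N$. Since $\dd_{\mu,w}(\theta,\theta')\le\alpha\|\theta-\theta'\|$, we always have $H(\delta)\le1+d_E\log(1+2\alpha U/\delta)$.

\begin{theorem}\label{thm:H}
Fix $K$. For all $N$ and $\gamma$, the MLE satisfies \eqref{eq:main} with $D=m\,H(m/n)$. In particular, its risk is $O(m/n)$ if $H$ is bounded.
\end{theorem}

For analytic scores there is no extra factor, and $K$ need not be fixed.

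\begin{theorem}\label{thm:an}
Suppose that $\phi$ is real analytic on a neighborhood of $\cE^2\times\cR$. For all $N$, $K$, $\gamma$, $x^*\in\Theta$ and $t>0$, the MLE satisfies
\[
P\big(L(\hat M,M^*)\ge t\big)\le\exp\Big\{Am-\frac{nt}{5C}\Big\},\qquad
E\,L(\hat M,M^*)\le A\frac mn .
\]
\end{theorem}

For fixed $t$, $K$ and $\gamma$ and $N\to\infty$, all three theorems keep the exponent $-nt/(5C)$ of \citet{wtl}. Theorems~\ref{thm:opt} and~\ref{thm:H} give the order of their risk bound as the worst case.

\subsection{Lower bounds}

The rate $m/n$ cannot be improved for any score that depends on both entities and relations.

\begin{theorem}\label{thm:low}
Let $N\ge2$. If $\phi(\theta,\theta',w)$ is not a function of $w$ alone, then $R(N,\gamma)\ge c\min\{1,N/n\}$. If it is not a function of $(\theta,\theta')$ alone, then $R(N,\gamma)\ge c\min\{1,K/n\}$. If both conditions hold and $\phi$ is analytic as in Theorem~\ref{thm:an}, then, for all $N\ge2$, $K$ and $\gamma$,
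\[
c\min\{1,m/n\}\le R(N,\gamma)\le A\min\{1,m/n\}.
\]
\end{theorem}

\begin{remark}
The lower bound of \citet{wtl} assumes $|\sigma(\phi(u))-\sigma(\phi(u'))|\ge\kappa\|u-u'\|$ on a neighborhood in $\cE^2\times\cR$. A continuous real function cannot be injective on an open set of dimension at least two, so that assumption cannot hold as written. Theorem~\ref{thm:low} establishes the intended order without it.
\end{remark}

The next result shows that the logarithm is needed for some scores. Each score below is fixed and known to the statistician.

\begin{theorem}\label{thm:log}
Let $\cE$ be the ball of radius $3$ about the origin of $\Real^3$, and fix $\cR$ and $K$. The bound
\[
R(N,\gamma)\ge c\,\frac mn\Big(\log\frac nm\Big)^{\beta}\qquad\text{whenever }n/m\ge A
\]
holds in each of the following cases:
\begin{enumerate}
\item[(a)] with $\beta=1$, for the score $\phi(\theta,\eta,w)=\big(\min\{\theta^{(1)}-\eta^{(3)},\ \eta^{(3)}-\theta^{(2)}\}\big)_+$, where superscripts denote coordinates;
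\item[(b)] with $\beta=1$, for some score of class $\mathcal C^k$, for any given $k<\infty$;
\item[(c)] with any given $\beta\in(0,1)$, for some score of class $\mathcal C^\infty$.
\end{enumerate}
In cases (a) and (b), the minimax risk therefore has exact order $(m/n)\log(n/m)$.
\end{theorem}

The logarithm here is the cost of assigning entities to many groups, as in the clustering term of \citet{gao}. In these examples, one known score produces such groups at every scale.

\subsection{Extensions}

\subsubsection{Regularization}
Lemma~\ref{lem:tail} only requires $l(\hat x)\ge l(x^*)-D$, and $D$ may be multiplied by a constant. Hence Theorems~\ref{thm:opt}--\ref{thm:an} hold for the MLE over any closed subset of $\Theta$ that contains $x^*$. This covers parameters shared between relations. They also hold for the elastic net estimator of \citet{wtl} with bounded tuning parameters, because its penalty is $O(m)$ on $\Theta$. The constant $A$ then depends on the bound for these parameters.

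\subsubsection{Other loss functions}
The mean squared error of the scores is $\rho(\hat x,x^*)^2$. By \eqref{eq:sand} below, it lies between $8L$ and $L/c_0$, so all the rates above apply to it. If $|M^*_\lambda-1/2|\ge\varepsilon$ for all $\lambda$, Pinsker's inequality bounds the fraction of edges with $\hat M_\lambda$ on the wrong side of $1/2$ by $L/(2\varepsilon^2)$. The upper bounds thus apply to link prediction as well.

\section{Examples}\label{sec:ex}

\subsection{Analytic scores}
Theorem~\ref{thm:an} covers the three scores fitted by \citet{wtl}, which are polynomials. It also covers scores whose arrays have unbounded rank. Examples are Gaussian kernels and neural networks of fixed architecture with tanh, logistic or softplus activations, including the neural tensor network of \citet{socher}. In contrast, the score in Theorem~\ref{thm:log}(a) is a small ReLU network. The choice of activation can therefore change the minimax rate.

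\subsection{The Euclidean distance model}
The distance models of \citet{hoff} and \citet{bordes} use an unsquared norm, which is not analytic. Theorem~\ref{thm:H} applies instead.

\begin{corollary}\label{cor:dist}
Fix $K$, and let $\phi(\theta,\eta,w)=b-\|\theta+a-\eta\|$ with $w=(a,b)$. Then $H(\delta)\le1+d_E\log129+(d_E+1)\log37$ for all $\delta>0$. Hence, for $N\ge2$, the MLE attains the minimax rate $\min\{1,m/n\}$.
\end{corollary}

\section{Concluding remarks}\label{sec:end}

Whether MRN recovery costs a logarithmic factor is a property of the score. The factor is absent for analytic scores and for the Euclidean distance. It is unavoidable for some other scores, and maximum likelihood attains the optimal rate in each of these cases.

The results have three limits. First, the latent dimensions are fixed and $A$ is not explicit, so we do not improve the constant $10C$ of \citet{wtl} when the logarithm is needed. Second, Theorem~\ref{thm:opt} compares rates over all $N$ and $\gamma$. It does not claim that the MLE is within a constant of the minimax risk at each single sample size. Third, the bounds assume that the likelihood is maximized to within $O(D)$, and we do not address the computational cost of doing so.

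\appendix
\section*{Appendix}

We first collect some elementary facts. Write $L(x)=L(M(x),M^*)$ and $\rho_\infty(x,x')=\max_\lambda|\Phi_\lambda(x)-\Phi_\lambda(x')|$. The function $t\mapsto\kl(\sigma(u),\sigma(t))$ has derivative $\sigma(t)-\sigma(u)$, and $2c_0\le\sigma'\le1/4$ on $[-C,C]$. Therefore
\begin{equation}\label{eq:sand}
c_0\,\rho(x,x^*)^2\le L(x)\le\rho(x,x^*)^2/8 .
\end{equation}

\emph{Global covering.} A ball of radius $U$ in $\Real^d$ splits into at most $(1+4U/\epsilon)^d$ cells of diameter at most $\epsilon$. We fix such partitions of $\cE$ and $\cR$ and call their members $\epsilon$-cells. By the Lipschitz property, $\Theta$ splits into at most
\begin{equation}\label{eq:glob}
\exp\{Am\log(2+1/\epsilon)\}
\end{equation}
sets of $\rho_\infty$-diameter at most $\epsilon$.

\emph{Halving.} Suppose that a set has diameter at most $4s$ and its $s$-clusters have at most $T$ points. Then it splits into at most $T$ parts of diameter at most $2s$. To see this, assign each point to a nearest member of a maximal $s$-cluster.

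\emph{Codes.} For $T\ge16$ and $b\ge1$, there are at least $T^{b/4}$ words in $[T]^b$ with pairwise Hamming distances at least $b/2$. Indeed, a ball of radius $b/2$ has at most $2^bT^{b/2}$ words, so a greedy choice succeeds.

\emph{Fano's bound.} If $J\ge2$ configurations have pairwise $\rho$-distances in $[a,a']$, then
\begin{equation}\label{eq:fano}
R(N,\gamma)\ge2c_0^2a^2\Big(1-\frac{n a'^2/8+\log2}{\log J}\Big).
\end{equation}
Their probability arrays are $2c_0a$ apart in root mean square. By Pinsker's inequality, the loss is at least $2c_0^2a^2$ whenever the array nearest to the estimate is the wrong one. By \eqref{eq:sand}, the KL divergences between the laws of the data are at most $na'^2/8$. Fano's inequality \citep[Chapter 2]{tsybakov} now gives \eqref{eq:fano}.

\begin{proof}[Proof of Lemma \ref{lem:tail}]
We chain in the two distances $\rho$ and $\rho_\infty$ together, a standard method for processes with Bernstein tails \citep{talagrand}.

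\emph{Step 1: local covering.} Let $r\ge\sqrt{m/n}$ and $0<\epsilon\le r$. We claim that a $\rho$-ball of radius $r$ splits into at most $\exp\{AD\log(2r/\epsilon)\}$ sets of $\rho$-diameter at most $\epsilon$. By \eqref{eq:glob}, clusters with $s>1$ have at most $e^{Am}$ points. So for $\epsilon\ge4s_n$ the claim follows by repeated halving. If $\epsilon<4s_n$, then $\epsilon<4r^{1+1/(2d_E)}$. This gives $1/\epsilon\le(4r/\epsilon)^{2d_E+1}$, and the claim follows from \eqref{eq:glob}.

\emph{Step 2: one configuration.} Put $f(x)=l(x)-l(x^*)$. We use a comparison of the KL and Hellinger divergences as in \citet{bm}. For $u>0$,
\[
u^2-1-2\log u\le\{2+2(-\log u)_+\}(1-u)^2 .
\]
For $u\ge1$, the difference of the two sides is $u^2-4u+3+2\log u$, which vanishes at $1$ and increases. For $u<1$, the inequality reads $2u(2-u)\log(1/u)\le(1-u)(3-u)$. It follows from $2u\log(1/u)\le1-u^2$ and $(1+u)(2-u)\le3-u$.

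Let $u^2\ge e^{-C}$ be the likelihood ratio of $x$ to $x^*$ for the single variable $Y_\lambda$. Taking expectations gives $\kl(M^*_\lambda,M_\lambda(x))\le2(2+C)(1-Eu)\le4C(1-Eu)$. The edge $\lambda$ contributes the factor $1-\gamma(1-Eu)$ to $Ee^{f(x)/2}$. Hence
\begin{equation}\label{eq:hell}
Ee^{f(x)/2}\le e^{-nL(x)/(4C)}.
\end{equation}

\emph{Step 3: increments.} Let $x$ and $x'$ be within $\rho$-distance $r$ of $x^*$. Differentiating along the segment from $\Phi(x)$ to $\Phi(x')$ gives $|L(x)-L(x')|\le r\rho(x,x')/4$. Each term of $l$ is $1$-Lipschitz in the score. So $f(x)-f(x')$ is a sum of independent terms bounded by $\rho_\infty(x,x')$, with total variance at most $n\rho(x,x')^2$. Since $Ef=-nL$, Bernstein's inequality shows that, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:bern}
f(x)-f(x')\le\big(nr/4+\sqrt{2nv}\big)\rho(x,x')+v\rho_\infty(x,x').
\end{equation}

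\emph{Step 4: chaining.} We may assume $nt\ge A_0D$ for a large constant $A_0$, since the tail bound is otherwise trivial. The shell $\Theta_t=\{x:t\le L(x)<2t\}$ lies within distance $r=\sqrt{2t/c_0}$ of $x^*$. For $j\ge1$, Step 1 and \eqref{eq:glob} give a partition of $\Theta_t$ into at most $e^{A_1Dj}$ sets with $\rho$-diameter at most $2^{-j}r$ and $\rho_\infty$-diameter at most $2^{-j}$. Choose a point in each set, and let $\pi_jx$ be the one chosen in the set containing $x$.

If $A_0\ge3A_1$, there are at most $e^{jnt}$ pairs $(\pi_{j+1}x,\pi_jx)$. Apply \eqref{eq:bern} to each with $v=2jnt$. Outside an event of probability $\sum_je^{-jnt}\le2e^{-nt}$,
\[
f(\pi_{j+1}x)-f(\pi_jx)\le A_2\,j2^{-j}nt\qquad\text{for all }j\ge1,\ x\in\Theta_t.
\]
Choose a constant $j_0$ with $\sum_{j\ge j_0}A_2j2^{-j}\le1/(20C)$. Since $f(\pi_jx)\to f(x)$, outside that event $f(x)\ge-D$ implies $f(\pi_{j_0}x)\ge-D-nt/(20C)$. By \eqref{eq:hell} and Markov's inequality, the probability that $f(x)\ge-D$ for some $x\in\Theta_t$ is at most
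\[
2e^{-nt}+\exp\Big\{A_1Dj_0+\frac D2+\frac{nt}{40C}-\frac{nt}{4C}\Big\}\le\exp\Big\{AD-\frac{nt}{5C}\Big\}.
\]
Summing over the shells $\Theta_t,\Theta_{2t},\Theta_{4t},\dots$ proves the tail bound. Integrating it over $t$ proves the risk bound.
\end{proof}

For any two configurations of the same size,
\begin{equation}\label{eq:psi}
\rho(x,x')^2=\frac1{N^2}\sum_{i,j}\|\psi_w(\theta_i,\theta_j)-\psi_{w'}(\theta_i',\theta_j')\|^2 .
\end{equation}
Exchanging the arguments of $\psi_w$ only permutes its coordinates. Changing first $\theta_i$, then $w$, and then $\theta_j$ therefore gives
\begin{equation}\label{eq:tele}
\rho(x,x')\le\Big\{\frac1N\sum_i\dd_x(\theta_i,\theta_i')^2\Big\}^{1/2}+\Big\{\frac1N\sum_i\dd_{x'}(\theta_i,\theta_i')^2\Big\}^{1/2}+\alpha\max_k\|w_k-w_k'\|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We describe $\dd_x$ by a weighted sample of $o(N)$ entities. The sampling scheme is that of \citet{ls}, and residuals are treated as in sampled least squares \citep{dmm}. Fix a reference point $x^\circ\in\cP$ and a precision $\epsilon\in(0,s]$. In Steps 1--3 the constants do not depend on $\epsilon$.

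\emph{Step 1: sampling weights.} Fix $x\in\cP$ and put $h=\epsilon^{2/(d_E+2)}$. Let $N_j$ be the number of entities of $x$ in the $h$-cell of $\theta_j$. For $\theta,\theta'\in\cE$, the numbers $g_j=\|\psi_w(\theta,\theta_j)-\psi_w(\theta',\theta_j)\|$ differ by at most $2\alpha h$ within a cell. Averaging over the cell gives
\[
g_j^2\le\frac{2N}{N_j}\dd_x(\theta,\theta')^2+8\alpha^2h^2\le\tau_j\{\dd_x(\theta,\theta')^2+\epsilon^2\},\qquad
\tau_j=\Big\lceil\frac{2N}{N_j}+\frac{8\alpha^2h^2}{\epsilon^2}\Big\rceil .
\]
The sum $\sum_j1/N_j$ is the number of occupied cells. Hence
\[
\bar\tau=\frac1N\sum_j\tau_j\le A\big(h^{-d_E}+h^2/\epsilon^2\big)\le A\epsilon^{-2d_E/(d_E+2)}.
\]

\emph{Step 2: the sample.} Draw $j_1,\dots,j_q$ independently with probabilities proportional to $\tau_j$, and put $\omega_\ell=\bar\tau/(q\tau_{j_\ell})$. Then $E\sum_\ell\omega_\ell v_{j_\ell}=N^{-1}\sum_jv_j$ for any numbers $v_j$. Define the vectors
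\[
F_x(\theta)=\big(\sqrt{\omega_\ell}\,\psi_w(\theta,\theta_{j_\ell})\big)_{\ell\le q},\qquad
y_i=\big(\sqrt{\omega_\ell}\,\psi_{w^\circ}(\theta^\circ_i,\theta^\circ_{j_\ell})\big)_{\ell\le q},
\]
and let $\hat\dd_x(\theta,\theta')=\|F_x(\theta)-F_x(\theta')\|$. By \eqref{eq:psi}, the bound $\rho(x,x^\circ)\le4s$ and Markov's inequality, each of the inequalities
\begin{equation}\label{eq:res}
\sum_\ell\omega_\ell\le4,\qquad\frac1N\sum_i\|F_x(\theta_i)-y_i\|^2\le64s^2
\end{equation}
fails with probability at most $1/4$.

At a fixed pair $(\theta,\theta')$, the ratio $\hat\dd_x^2/(\dd_x^2+\epsilon^2)$ is an average of $q$ independent variables in $[0,\bar\tau]$ with mean at most $1$. By Bernstein's inequality, the bound $|\hat\dd_x^2-\dd_x^2|\le(\dd_x^2+\epsilon^2)/2$ fails with probability at most $2e^{-q/(10\bar\tau)}$. Take
\[
q=\big\lceil A\epsilon^{-2d_E/(d_E+2)}\log(2/\epsilon)\big\rceil
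\]
with $A$ large. Then, with probability at least $3/4$, the bound holds at all pairs from an $\epsilon$-net of $\cE$. Fix a sample for which this and \eqref{eq:res} hold. Both pseudometrics are at most $2\alpha$ times the Euclidean distance, so on all of $\cE^2$,
\begin{equation}\label{eq:two}
\dd_x\le2\hat\dd_x+A\epsilon,\qquad\hat\dd_x\le2\dd_x+A\epsilon .
\end{equation}

\emph{Step 3: equal records.} The record of $x$ consists of the pairs $(j_\ell,\omega_\ell)$ and the $\epsilon$-cells of $\theta_{j_1},\dots,\theta_{j_q},w_1,\dots,w_K$. Let $\cP'$ be a largest subset of $\cP$ with a common record, and choose $x^0\in\cP'$. All members of $\cP'$ have the same vectors $y_i$, and their maps $F_x$ differ by at most $4\alpha\epsilon$. For $x,x'\in\cP'$, \eqref{eq:two} gives
\begin{gather*}
\dd_x\le4\dd_{x^0}+A\epsilon,\qquad\dd_{\mu_x,w^0}\le\dd_x+2\alpha\epsilon,\\
\dd_{x^0}(\theta_i,\theta_i')\le2\|F_x(\theta_i)-y_i\|+2\|F_{x'}(\theta_i')-y_i\|+A\epsilon .
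\end{gather*}
Let $\Delta$ be the middle term of \eqref{eq:dec2}. The last inequality and \eqref{eq:res} give $\Delta\le32s+A\epsilon$. If $x\ne x'$, the first inequality and \eqref{eq:tele} give $s\le\rho(x,x')\le8\Delta+A\epsilon$. Taking $\epsilon$ to be a sufficiently small constant multiple of $s$ proves \eqref{eq:dec1} and \eqref{eq:dec2}.

\emph{Step 4: counting records.} Since $n/m\le NK$ and $s\ge s_n$, we have $1/\epsilon\le AN^{(2d_E+1)/(4d_E)}$. Therefore $q\le AN^{(2d_E+1)/(2d_E+4)}\log(2N)$. The weights are determined by the integers $\tau_{j_\ell}$ and $N\bar\tau$, which are at most $AN^2$. The logarithm of the number of records is thus at most $A(q+K)\log(2N)\le AN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
By \eqref{eq:glob}, Lemma~\ref{lem:tail} always applies with $D=Am\log(2+n/m)$. This proves $G(v)\le A\log(2+v)$, and it proves the theorem when $n/m$ is bounded. Assume that $n/m$ is large, and put $v=(n/m)^2$. Let $\cP$ be an $s$-cluster with $s_n\le s\le1$, and take $\cP'$ and $x^0$ from Lemma~\ref{lem:dec}. By Lemma~\ref{lem:tail}, it suffices to show that $\log|\cP'|\le AmG(v)$. We may assume $|\cP'|\ge16$.

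We turn $\cP'$ into a hard problem on a larger network. For a word $(x^1,\dots,x^b)\in(\cP')^b$, form a configuration $X$ with $2bN$ entities. It has the entities of $x^1,\dots,x^b$, followed by $b$ copies of the entities of $x^0$, and its relation parameters are $w^0$. The measure $\mu_X$ is an average of measures $\mu_x$ with $x\in\cP'$, so \eqref{eq:dec1} gives $\dd_X\le4\dd_{x^0}+s$. By \eqref{eq:tele} and \eqref{eq:dec2}, any two such configurations satisfy
\[
\rho(X,X')\le2(4\cdot33s+s)\le300s .
\]
Now restrict the words to a code of size at least $|\cP'|^{b/4}$ with Hamming distances at least $b/2$. In \eqref{eq:psi}, keep only the terms with $i$ in the first half of the entities and $j$ in the second half. For distinct words this gives
\[
\rho(X,X')^2\ge\frac14\cdot\frac12\cdot\Big(\frac s{16}\Big)^2\ge a^2,\qquad a=\frac s{50}.
\]

The larger network has $m'\le2bm$ parameters. Choose its sampling probability $\gamma'$ so that its expected sample size satisfies $n'/m'=2G(v)/(c_0a)^2$. For $b$ large enough, $\gamma'\le1$. Also $s^{-2}\le(n/m)^{3/2}$ and $G(v)\le A\log(2+v)$, so $n'/m'\le v$ once $n/m$ exceeds a constant. The definition of $G$ now gives
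\[
R(2bN,\gamma')\le G(v)\,m'/n'=c_0^2a^2/2 .
\]
Comparison with \eqref{eq:fano} yields
\[
\frac b4\log|\cP'|\le\frac43\Big\{\frac{n'(300s)^2}8+\log2\Big\}\le AbmG(v),
\]
as required. For the last assertion, the hypothesis gives $G=O(g)$, and hence $G(n^2/m^2)=O(g(n/m))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
As before, we may assume that $n/m$ is large, so that $s_n/128\ge m/n$. Let $\cP$ be an $s$-cluster with $s_n\le s\le1$, and take $\cP'$ and $x^0$ from Lemma~\ref{lem:dec}. For $x\in\cP'$, put $t_i=1+\lfloor\dd_{x^0}(\theta_i,\theta_i^0)/s\rfloor$. By \eqref{eq:dec2}, $\sum_it_i\le34N$, so there are at most $2^{34N}$ possible vectors $(t_i)$.

Fix one of them. Halve the $\dd_{x^0}$-ball of radius $t_is$ about $\theta_i^0$ until its parts have diameter at most $s/32$. This takes at most $\log_2(128t_i)$ steps. Each step uses clusters of scale at least $s/128$, so it multiplies the number of parts by at most $e^{H(m/n)}$. By the lower bound in \eqref{eq:dec2}, the parts containing $\theta_1,\dots,\theta_N$ determine $x\in\cP'$. Thus
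\[
\log|\cP'|\le34N\log2+H(m/n)\sum_i\log_2(128t_i)\le ANH(m/n),
\]
and Lemma~\ref{lem:tail} completes the proof.
\end{proof}

To prove Theorem~\ref{thm:an}, we need two auxiliary lemmas on analytic functions.

\begin{definition}
A real function $g$ on a product $Z\times W$ is \emph{anchored} if there is an integer $B\ge1$ with the following property. Every finite family $(y_j,c_j)_{j\in I}$ in $W\times[0,\infty)$ has a subset $J\subset I$ with $|J|\le B$ such that
\[
\max_{j\in I}c_j|g(z,y_j)|\le B\max_{j\in J}c_j|g(z,y_j)|\qquad\text{for all }z\in Z .
\]
We call the members of $J$ anchors.
\end{definition}

\begin{lemma}\label{lem:anchor}
Let $Z\subset\Real^p$ and $W\subset\Real^{p'}$ be compact, and let $g$ be real analytic near $Z\times W$. Then $g$ is anchored on $Z\times W$.
\end{lemma}

We use three classical facts about the ring of convergent real power series \citep{ruiz}. It is Noetherian. Each ideal $\mathfrak b$ equals $\bigcap_k(\mathfrak b+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal (Krull's theorem). A series that does not vanish identically on the axis of one variable is a unit times a polynomial in that variable, with coefficients analytic in the others (Weierstrass preparation). The treatment of degenerate parameters in Step 3 below follows \citet{dvdd}.

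\begin{proof}
We begin with two observations.

(a) If $g$ is anchored, so is $u(z,y)\,a(y)\,g(\pi(z),\pi'(y))$. Here $\pi$ and $\pi'$ are arbitrary maps, $a$ is an arbitrary function, and $|u|$ lies between two positive constants. The factor $|a|$ is absorbed in the weights.

(b) Being anchored is preserved under finite unions of the sets $Z$ for fixed $W$, and of the sets $W$ for fixed $Z$. In both cases one takes the union of the anchors. By compactness, first in $Z$ and then in $W$, it suffices to show that $g$ is anchored on a product neighborhood of each point.

We use induction on $p$, for all $p'$ at once. For $p=0$, an index attaining the maximum is an anchor. Assume the lemma for $p-1$.

\emph{Step 1: linear variables.} Let $Z'\subset\Real^{p-1}$ and $W'$ be compact, and let $v$ be an analytic map into $\Real^q$ defined near $Z'\times W'$. We claim that $\langle\xi,v(z',y)\rangle$ is anchored on $(\Real^q\times Z')\times W'$.

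For each $k\le q$, every $k\times k$ minor of the matrix $(v(z',y_1),\dots,v(z',y_k))$ is anchored on $Z'\times(W')^k$, by the induction hypothesis. Let $B$ be a common constant. Given $(y_j,c_j)_{j\in I}$, choose anchors for each minor in the family indexed by $I^k$, with weights $c_{j_1}\cdots c_{j_k}$. Let $J$ consist of all indices that occur in a chosen tuple. Its size is bounded in terms of $q$ and $B$.

Fix $z'$, and let $k$ be the dimension of the span of the vectors $v_j=c_jv(z',y_j)$. We may assume $k\ge1$. Choose $k$ coordinates on which this span projects injectively. The corresponding minor has a positive maximal absolute value over $I^k$, and some tuple in $J^k$ attains at least $1/B$ of it. That tuple is a basis of the span. By Cramer's rule, every $v_j$ has coefficients of size at most $B$ in this basis. Hence $|\langle\xi,v_j\rangle|\le qB\max_{\ell\in J}|\langle\xi,v_\ell\rangle|$ for all $\xi$, which proves the claim.

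\emph{Step 2: nondegenerate points.} Suppose that $g(\cdot,y_0)$ is not identically zero near $z_0$. After an affine change of the coordinates $z=(z',z_p)$, Weierstrass preparation gives
\[
g(z,y)=u(z,y)\sum_{\ell=0}^{q-1}z_p^\ell\,v_\ell(z',y)
\]
near a product of closed boxes about $(z_0,y_0)$. Here $u$ and the $v_\ell$ are analytic, and $u$ does not vanish. By Step 1 and (a), $g$ is anchored on that product. This argument applies to any analytic function with $p$ variables $z$ and any number of variables $y$.

\emph{Step 3: arbitrary points.} Move the point to the origin and expand $g(z,y)=\sum_\nu a_\nu(y)z^\nu$. For some $k$, the germs $a_\nu$ with $|\nu|\le k$ generate the ideal of all the $a_\nu$. Let $\mathfrak b$ be the ideal generated by the products $a_\nu(y)z^{\nu'}$ with $|\nu|\le k$ and $|\nu'|=k+1$. Every term of $\sum_{|\nu|>k}a_\nu(y)z^\nu$ lies in $\mathfrak b$, so the whole sum does by Krull's theorem. On a product of open boxes about the origin, we therefore have
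\[
g(z,y)=\sum_{|\nu|\le k}a_\nu(y)g_\nu(z,y),\qquad
g_\nu(z,y)=z^\nu+\sum_{|\nu'|=k+1}z^{\nu'}h_{\nu\nu'}(z,y),
\]
with analytic functions $h_{\nu\nu'}$.

For $b=(b_\nu)_{|\nu|\le k}$ in the unit sphere $\mathbb S$, put $\tilde g(z,y,b)=\sum_\nu b_\nu g_\nu(z,y)$. The Taylor polynomial of degree $k$ of $\tilde g(\cdot,y,b)$ at $0$ is $\sum_\nu b_\nu z^\nu\ne0$. By the identity theorem, $\tilde g(\cdot,y,b)$ is not identically zero near any point of its box. By Step 2 and (b), $\tilde g$ is anchored on $Z_0\times(W_0\times\mathbb S)$ for smaller closed boxes $Z_0$ and $W_0$ about the origin. Finally, with $a=(a_\nu)_{|\nu|\le k}$,
\[
g(z,y)=\|a(y)\|\,\tilde g\big(z,y,a(y)/\|a(y)\|\big),
\]
where any unit vector may be used when $a(y)=0$. By (a), $g$ is anchored on $Z_0\times W_0$. Observation (b) completes the induction.
\end{proof}

The second lemma passes from maxima to sums of squares. A reduction of this kind, with a logarithmic loss, appears in \citet{vx}. The weights $c_j$ allow us to avoid that loss.

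\begin{lemma}\label{lem:sens}
Let $g$ be anchored on $Z\times W$ with constant $B$, and let $y_1,\dots,y_N\in W$. There are numbers $\tau_j\ge0$ with $\sum_j\tau_j\le2B^3(B+1)$ such that $g(z,y_j)^2\le\tau_j\sum_ig(z,y_i)^2$ for all $z$ and $j$.
\end{lemma}

\begin{proof}
Take each $\tau_j\in[0,1]$ as small as possible. Discard the indices with $\tau_j=0$, for which $g(\cdot,y_j)$ vanishes, and assume $S=\sum_j\tau_j>0$. For each $j$, choose $z_j$ such that
\[
h_j(i)=\frac{g(z_j,y_i)^2}{\tau_i\sum_kg(z_j,y_k)^2}
\]
satisfies $h_j(j)\ge1/2$. Draw $j_0,\dots,j_B$ independently with probabilities $\tau_j/S$. Then $Eh_{j_\ell}(j_{\ell'})=1/S$ for $\ell\ne\ell'$. In the family $(y_{j_\ell},\tau_{j_\ell}^{-1/2})_{0\le\ell\le B}$, some position $\ell$ is not an anchor. For that position,
\[
1/2\le h_{j_\ell}(j_\ell)\le B^2\max_{\ell'\ne\ell}h_{j_\ell}(j_{\ell'}).
\]
Bound the maximum by the sum over all ordered pairs of distinct positions, and take expectations. This gives $1/2\le B^3(B+1)/S$.
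\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}]
Let $\cP$ be an $s$-cluster with $s_n\le s\le1$, and fix $x^\circ\in\cP$. By Lemma~\ref{lem:tail}, it suffices to prove $|\cP|\le e^{Am}$. We identify each member from $O(m)$ rounded scores, in the spirit of skeleton approximation of matrices \citep{gtz}.

Consider the function $\phi(\theta,\eta,w)-\phi(\theta',\eta',w')$. It can be viewed as $g(z,y)$ in three ways, with $y$ equal to $(\theta,\theta')$, $(\eta,\eta')$ or $(w,w')$, and with $z$ the remaining variables. By Lemma~\ref{lem:anchor}, all three are anchored, with a common constant $B$.

\emph{Step 1: weights.} For $x\in\cP$, let $Q=\Phi(x)-\Phi(x^\circ)$. Apply Lemma~\ref{lem:sens} to the points $(\theta_i,\theta_i^\circ)$ in the first two views, and to the points $(w_k,w_k^\circ)$ in the third. After rounding up, we obtain positive integers $a_i$ and $b_k$ with $\sum_ia_i^2\le AN$ and $\sum_kb_k^2\le AK$ such that
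\[
Q_{ijk}^2\le\frac{a_i^2}N\sum_{i'}Q_{i'jk}^2,\qquad
Q_{ijk}^2\le\frac{a_j^2}N\sum_{j'}Q_{ij'k}^2,\qquad
Q_{ijk}^2\le\frac{b_k^2}K\sum_{k'}Q_{ijk'}^2 .
\]
Using these in turn gives
\begin{equation}\label{eq:env}
|Q_{ijk}|\le a_ia_jb_k\,\rho(x,x^\circ)\le4s\,a_ia_jb_k .
\end{equation}

\emph{Step 2: records.} Choose anchors for the family $((\theta_i,\theta_i),1/a_i)_{i\in[N]}$ in each of the first two views, and let $I$ be their union. Let $J$ be a set of anchors for $((w_k,w_k),1/b_k)_{k\in[K]}$ in the third view. Thus $|I|\le2B$ and $|J|\le B$. For $\epsilon\in(0,s]$, the record of $x$ consists of
\begin{itemize}
\item the weights $(a_i)$ and $(b_k)$, and the sets $I$ and $J$;
\item the $\epsilon$-cells of $\theta_i$ for $i\in I$ and of $w_k$ for $k\in J$;
\item the integers $\lfloor Q_{ijk}/(\epsilon a_ia_jb_k)\rfloor$ for $(i,j,k)$ in $[N]\times I\times J$, in $I\times[N]\times J$ and in $I\times I\times[K]$.
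\end{itemize}

\emph{Step 3: equal records.} Suppose that $x$ and $x'$ have the same record. Write $\Phi(x)-\Phi(x')=V^1+V^2+V^3$, where
\begin{align*}
V^1_{ijk}&=\phi(\theta_i,\theta_j,w_k)-\phi(\theta_i',\theta_j,w_k),\\
V^2_{ijk}&=\phi(\theta_i',\theta_j,w_k)-\phi(\theta_i',\theta_j',w_k),\\
V^3_{ijk}&=\phi(\theta_i',\theta_j',w_k)-\phi(\theta_i',\theta_j',w_k').
\end{align*}
The sets $I$ and $J$ contain anchors for both configurations, with the same weights. Use the first view for $x'$ and then the third view for $x$. This gives
\[
\frac{|V^2_{ijk}|}{a_ib_k}\le B^2\max_{i'\in I,\ k'\in J}\frac{|V^2_{i'jk'}|}{a_{i'}b_{k'}}.
\]
For $i'\in I$ and $k'\in J$, the recorded cells show that $V^2_{i'jk'}$ is within $2\alpha\epsilon$ of $\Phi_{i'jk'}(x)-\Phi_{i'jk'}(x')$. The recorded integers bound the size of this difference by $\epsilon a_{i'}a_jb_{k'}$. All weights are at least $1$, so
\[
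|V^2_{ijk}|\le B^2(1+2\alpha)\,\epsilon\,a_ia_jb_k .
\]
The same bound holds for $V^1$, by the second and third views for $x$. It holds for $V^3$ by the first and second views for $x'$. Summing squares gives $\rho(x,x')\le A_3\epsilon$, where $A_3\ge1$ does not depend on $\epsilon$. With $\epsilon=s/(2A_3)$, distinct members of $\cP$ have distinct records.

\emph{Step 4: counting records.} The weights are positive integers with sum at most $Am$, so there are at most $e^{Am}$ choices of the weights and the two sets. Since $1/s\le n/m\le N^2$, the cells can be chosen in at most $(2N)^A$ ways. There are at most $4B^2(N+K)$ recorded integers, and by \eqref{eq:env} each takes at most $16A_3+2$ values. Hence $|\cP|\le e^{Am}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use Assouad's method. In the first case, after exchanging heads and tails if necessary, there are points with $\kappa=|\phi(\theta,\eta,w)-\phi(\theta',\eta,w)|>0$. Cut the segment from $\theta$ to $\theta'$ into $q=\lceil2\alpha U\sqrt{n/N}\rceil$ equal pieces. Some piece has endpoints $\theta^\pm$ with
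\[
\|\theta^+-\theta^-\|\le2U/q,\qquad|\phi(\theta^+,\eta,w)-\phi(\theta^-,\eta,w)|\ge\kappa/q .
\]
Give the first $\lfloor N/2\rfloor$ entities the embeddings $\theta^\pm$, with independent uniform signs. Give the other entities the embedding $\eta$, and give every relation the parameter $w$.

Changing one sign changes at most $2NK$ scores, each by at most $2\sqrt2\alpha U/q$. By \eqref{eq:sand}, the two laws of the data have KL divergence at most $2\alpha^2U^2n/(Nq^2)\le1/2$. Their total variation distance is at most $1/2$, so every test for that sign errs with probability at least $1/4$.

At least $2|\Lambda|/9$ edges go from the first group to the second. The probability of each such edge is determined by one sign, and its two values differ by at least $2c_0\kappa/q$. Any estimator therefore has average squared error at least $(c_0\kappa/q)^2/4$ on each of these edges. Pinsker's inequality gives
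\[
R(N,\gamma)\ge\frac{c_0^2\kappa^2}{9q^2}\ge c\min\{1,N/n\}.
\]

In the second case, choose points with $\phi(\theta,\eta,w)\ne\phi(\theta,\eta,w')$, and place the two groups at $\theta$ and $\eta$. Cut the segment from $w$ to $w'$ into $q=\lceil2\alpha U\sqrt{n/K}\rceil$ pieces, and choose $w^\pm$ as above. Give each relation an independent sign. One sign now affects $N^2$ scores, and the same calculation gives $c\min\{1,K/n\}$. The last assertion follows from these bounds, Theorem~\ref{thm:an} and $L(x)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
For (b) and (c), take $\phi(\theta,\eta,w)=\chi(\theta^{(1)}-\eta^{(3)})\,\chi(\eta^{(3)}-\theta^{(2)})$, where $q\ge2$ is an integer and
\[
\chi(t)=\exp\big\{-q\,[\log(1+1/t)]^{1/\beta}\big\}\quad(t>0),\qquad\chi(t)=0\quad(t\le0).
\]
For $\beta=1$, we have $\chi(t)=(t/(1+t))^q$ on $t>0$, so $\chi\in\mathcal C^{q-1}$. For $\beta<1$, the function $\chi$ vanishes at $0$ faster than every power of $t$. Near $0$, each derivative is bounded by $\chi(t)$ times a power of $1/t$, so $\chi\in\mathcal C^\infty$.

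Put $p(h)=h$ and $T=\lfloor(n/N)^{1/4}\rfloor$ in case (a). In the other cases, put $p(h)=\chi(h)^2$ and
\[
T+1=\Big\lfloor\exp\Big\{\Big(\frac{\log(n/N)}{4q+2}\Big)^\beta\Big\}\Big\rfloor .
\]
Recall that $n/N\le NK$. When $n/m$ is large, these choices give
\[
16\le T\le N,\qquad\log T\ge c\,[\log(n/m)]^\beta,\qquad p(1/T)^2/T^2\ge N/n .
\]
By continuity, there is $h\in(0,1/T]$ such that $s^2:=p(h)^2/T$ equals $N\log T/(4n)$.

Fix $z_1,\dots,z_N\in[T]$ so that each value occurs between $N/(2T)$ and $2N/T$ times. For $a\in[T]^N$, use the embeddings
\[
\theta_i=(a_i/T+h,\ a_i/T-h,\ z_i/T)\in\cE .
\]
The score of $(i,j,k)$ is $p(h)$ if $z_j=a_i$, and $0$ otherwise. If $a_i\ne a_i'$, the mean squared difference of the scores with head $i$ therefore lies in $[s^2,4s^2]$. Restrict $a$ to a code with at least $T^{N/4}$ words and Hamming distances at least $N/2$. The pairwise $\rho$-distances then lie in $[s/\sqrt2,2s]$, and \eqref{eq:fano} gives
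\[
R(N,\gamma)\ge c_0^2s^2\Big(1-\frac{(N/8)\log T+\log2}{(N/4)\log T}\Big)\ge\frac{c_0^2N\log T}{16n}.
\]
This is the stated lower bound. The matching upper bound in (a) and (b) is part of Theorem~\ref{thm:opt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
For this score,
\[
\dd_{\mu,w}(\theta,\theta')^2=\int\big(\|\theta-y\|-\|\theta'-y\|\big)^2\,\nu(dy),
\]
where $\nu$ is the average of the translates of $\mu$ by the vectors $\pm a_k$. Let $V$ be an $s$-cluster with Euclidean diameter $t>0$. By a volume bound, there is $z\in V$ such that $V'=\{\theta\in V:\|\theta-z\|\le t/64\}$ has at least $129^{-d_E}|V|$ points. There is also $z'\in V$ with $\|z'-z\|\ge t/2$.

Let $O$ be the ball of radius $t/8$ about $z$. On $O$ we have $\|z'-y\|-\|z-y\|\ge t/4$, so $\nu(O)^{1/2}\le16s/t$. For distinct $\theta,\theta'\in V'$, the function $\|\theta-y\|-\|\theta'-y\|$ is bounded in size by $t/32$. Its $L^2(\nu)$ norm on $O$ is thus at most $s/2$, and its norm on the complement of $O$ lies in $[s/2,4s]$.

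For $y\notin O$, define $F_\theta(y)=(\|\theta\|^2-2\langle\theta,y\rangle)/\|z-y\|$. Then
\[
F_\theta(y)-F_{\theta'}(y)=\big(\|\theta-y\|-\|\theta'-y\|\big)\,\frac{\|\theta-y\|+\|\theta'-y\|}{\|z-y\|},
\]
and the last factor lies in $[7/4,9/4]$. The functions $F_\theta$, $\theta\in V'$, therefore have pairwise $L^2$ distances in $[s/2,9s]$. They lie in a linear space of dimension at most $d_E+1$, so a second volume bound gives $|V'|\le37^{d_E+1}$. This proves the bound on $H$. The rate follows from Theorems~\ref{thm:H} and~\ref{thm:low} and from $L(x)\le C$.
\end{proof}

\end{document}
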